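# On the complexity of split feasibility problems with zero-convex representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split feasibility problem asks for a point of a convex set whose image under a bounded linear operator $A$ lies in a second convex set. We consider sets described by zero-convex functions and ask how often $A$ and $A^*$ must be applied. Suppose that $A$ maps into $\mathbb R^n$ and that a Slater condition holds with known radii and condition number $\kappa$. We give a randomized method that finds an exact solution after an expected $O(\min\{\kappa^2,\kappa\sqrt{\log 2n}\})$ applications. Its expected number of function evaluations has the same dimension-free order as that of the classical method, which uses $O(\kappa^2)$ applications. For large $\kappa$ and $n\ge\kappa^5$, our bound is optimal among methods with at most $\exp(n^{1/10})$ evaluations. For large $\kappa$ and $n\ge\kappa^2$, deterministic methods with at most $n/2$ evaluations need $\Omega(\kappa^2)$ applications. Without a Slater condition, and in dimension large enough for the accuracy and the evaluation budget, residual $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ applications for Lipschitz zero-convex functions with bounded zero-subgradients. It costs only $\Theta(\varepsilon^{-1})$ for Lipschitz quasiconvex functions with quasi-subgradients.

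*2020 Mathematics Subject Classification.* 90C25, 90C26, 90C60.

*Key words and phrases.* Split feasibility problem, zero-convex function, finite termination, oracle complexity.

## 1. Introduction

Let $C$ and $Q$ be convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem of Censor and Elfving [5] is to find

$$(\mathbf{SFP})\qquad x\in C\quad\text{such that}\quad Ax\in Q .$$

Its standard solver is Byrne's CQ-algorithm [3],

$$x_{k+1}=P_C\big(x_k+\gamma A^*(P_Q-I)Ax_k\big).$$

For sublevel sets of convex functions, Yang [24] replaced the metric projections by projections onto half-spaces. Censor and Reem [6] later showed that subgradient projections need only a weaker property, which they called zero-convexity. Nimana and Petrot [19] brought this class to (**SFP**) and proved the weak convergence of a subgradient projection algorithm.

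These methods apply $A$ and $A^*$ at every step. In tomography and in treatment planning, such *products* are typically much more expensive than *evaluations* of the constraint functions. It is therefore natural to ask how many products are necessary, and whether zero-convex representations need more of them than convex ones.

Suppose that $\|A\|\le1$, and that some $x^*$ with $\|x^*\|\le R$ satisfies $B(x^*,r)\subset C$ and $B(Ax^*,s)\subset Q$, where $r,s\le R$. Put $\kappa=R/s$. Overrelaxed subgradient steps then reach an exact solution in finitely many iterations; see De Pierro and Iusem [9], Polyak [22], Bauschke *et al.* [2] and Kolobov *et al.* [12]. With known radii, this approach takes $O(\kappa^2)$ products and $O(\kappa^2+R^2/r^2)$ evaluations.

Fewer products are known to suffice when more information is available. With metric projections, restarted acceleration [15] reduces the residual by a constant factor in $O(\kappa)$ iterations, although it need not terminate. For convex Lipschitz functions, the sliding methods of Lan [13] and Lan, Lee and Zhou [14] reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ products and $O(1/\varepsilon^2)$ evaluations; see [17] for recent developments. Strictly feasible convex inequalities can then be solved exactly by tightening them. A zero-convex inequality cannot be treated in this way, because only its zero sublevel set is required to be convex.

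In this work, we prove the following results. In (A) and (B), the above Slater condition holds and $R,r,s$ are known.

**(A)** If $\dim H_2=n$, a randomized method finds an exact solution with an expected $O(\min\{\kappa^2,\kappa\sqrt{\log 2n}\})$ products and $O(\kappa^2+R^2/r^2)$ evaluations. It needs neither continuity nor bounded zero-subgradients (Theorem 3.6).

**(B)** Let $\kappa$ be large. The number of products in (A) is optimal, including the factor $\sqrt{\log n}$, if $n\ge\kappa^5$ and at most $\exp(n^{1/10})$ evaluations are allowed. If $n\ge\kappa^2$, every deterministic method with at most $n/2$ evaluations needs $\Omega(\kappa^2)$ products (Theorem 4.4). Thus randomization can give an almost quadratic saving.

**(C)** Drop the Slater condition, and let the dimension be large enough for the accuracy and the evaluation budget. For $1$-Lipschitz zero-convex functions with zero-subgradients of norm at most one, residual $\varepsilon$ costs $\Theta(R^2/\varepsilon^2)$ products. Hence the algorithm of [19] is optimal for this class (Theorem 5.1). For $1$-Lipschitz quasiconvex functions with quasi-subgradients, the cost is $\Theta(R/\varepsilon)$ (Theorem 5.2).

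Our method uses the predictor–corrector multiplier update of Chen and Teboulle [7], with an inner loop in the spirit of [13, 14] that needs only separating vectors. Cancelling residuals by convex combinations comes from von Neumann's algorithm and from Dantzig's use of perturbed right-hand sides [8, 10]. The lower bounds use resisting oracles and randomly embedded chains, as in [4, 16, 21, 23].

**Notations.** We write $B(x,\rho)$ for a closed ball, $P_K$ for the metric projection onto $K$, and $\mathbf 1$ for a vector of ones. For $f:H\to\mathbb R$, put $S^f_{\le,\lambda}=\{x:f(x)\le\lambda\}$ and $f_+=\max\{f,0\}$. The constants $c,C_1,C_2,\dots$, and those implied by $O$, $\Omega$ and $\Theta$, are positive and absolute.

## 2. Zero-convex functions and some auxiliary procedures

In this section, we recall zero-convexity and prepare three procedures that do not involve $A$.

A function $f:H\to\mathbb R$ is *zero-convex* if for every $x\in H$ there is a vector $t$, called a *zero-subgradient*, such that

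$$f(x)+\langle t,z-x\rangle\le0\qquad\text{for all }z\in S^f_{\le,0}.$$

**Proposition 2.1** ([6, Propositions 1 and 2]). *If $f$ is zero-convex, then $S^f_{\le,0}$ is convex. If this set is nonempty and $f(x)>0$, then every zero-subgradient at $x$ is nonzero.*

A *separation oracle* for a convex set $K$, called at $v$, either confirms that $v\in K$ or, if $v\notin K$, returns a unit vector $t$ with $\langle t,z-v\rangle\le0$ for all $z\in K$. By Proposition 2.1, the sign of $f$ and the direction of a zero-subgradient provide such an oracle for a nonempty $S^f_{\le,0}$.

Let $B(z^*,\rho)\subset K$, where $\rho$ is known. The *restoration* $\mathcal R(v)$ is computed by repeating the *correction* $v\leftarrow v-\rho t$ until the oracle confirms that $v\in K$. Its analysis is classical; compare [22].

**Lemma 2.2.** *Each correction decreases $\|v-z^*\|^2$ by at least $\rho^2$. In particular, the restoration terminates.*

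*Proof.* Since $z^*+\rho t\in K$, we have $\langle t,v-z^*\rangle\ge\rho$. Hence $\|v-\rho t-z^*\|^2\le\|v-z^*\|^2-\rho^2$. □

The second procedure is a substitute for the projection of $z-F$ onto $K$. Given $z\in K$, $F\in H$ and an integer $J\ge4$, put $\alpha=1-2^{-1/J}$, $p_0=z$, and

$$p_{i+1}=\mathcal R\big((1-\alpha)p_i+\alpha(z-F)\big),\qquad 0\le i<J .$$

Define $\mathcal S(z,F,J)=(z^+,\bar p)$ by

$$z^+=p_J,\qquad \bar p=2\sum_{i<J}\alpha(1-\alpha)^{J-1-i}p_i .$$

The weights sum to one, so $z^+,\bar p\in K$.

**Lemma 2.3.** *If $\mathcal S$ makes $\nu$ corrections, then it makes $J+\nu$ oracle calls, and*

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\langle F,\bar p-z^*\rangle-\frac14\|\bar p-z\|^2+\frac{\|F\|^2}{J}-\frac{\nu\rho^2}{2}.$$

*Proof.* Each restoration makes one call more than it makes corrections. Put $v=z-F$ and $\Delta_i=\|p_i-z^*\|^2$, and let $\nu_i$ count the corrections in step $i$. By Lemma 2.2,

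$$\Delta_{i+1}\le(1-\alpha)\Delta_i+\alpha\|v-z^*\|^2-\alpha(1-\alpha)\|p_i-v\|^2-\nu_i\rho^2 .$$

Multiply by $(1-\alpha)^{J-1-i}\ge\frac12$ and sum. The convexity of the squared norm gives

$$\Delta_J\le\frac{\Delta_0}2+\frac12\|v-z^*\|^2-\frac{1-\alpha}{2}\|\bar p-v\|^2-\frac{\nu\rho^2}{2}.$$

Moreover,

$$\|v-z^*\|^2-\|\bar p-v\|^2=\Delta_0-2\langle F,\bar p-z^*\rangle-\|\bar p-z\|^2,$$

and $\frac\alpha2\|\bar p-v\|^2\le\alpha\|\bar p-z\|^2+\alpha\|F\|^2$. The claim follows because $\alpha\le1/J\le1/4$. □

The third procedure is the only place where our method uses randomness.

**Lemma 2.4.** *Let $Q\subset\mathbb R^n$ be a convex set with a separation oracle. Suppose that $B(y^*,s)\subset Q$, $\|y^*\|\le R$ and $\kappa=R/s\ge1$, with $R,s$ known. Call $q$ deep if $B(q,s/(4\sqrt n))\subset Q$.*

(i) *With $O(\kappa^2)$ calls, one can produce a random $q\in B(y^*,R)$ that is deep with probability at least $1/2$.*

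(ii) *With $O(n\kappa^2)$ calls, one can deterministically produce a deep $q\in B(y^*,R)$.*

*Proof.* (i) Let $q_0=0$. At step $k$, draw $\omega_k$ uniformly from $\{\pm s/(2\sqrt n)\}^n$ and call the oracle at $q_k+\omega_k$. If it returns $t$, put $q_{k+1}=q_k-st/2$. Otherwise put $q_{k+1}=q_k$. Since $B(y^*,s/2)\subset Q-\omega_k$, Lemma 2.2 shows that there are at most $4\kappa^2$ moves and that all $q_k$ lie in $B(y^*,R)$.

Suppose that $q_k$ is not deep. By separation, there is a unit vector $a$ such that

$$\langle a,y-q_k\rangle\le \frac{s}{4\sqrt n}\qquad\text{for all }y\in Q .$$

Conditionally on the past, $X=2\sqrt n\langle a,\omega_k\rangle/s$ is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(X>\frac12)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}$, and this event forces a move.

The expected number of indices at which $q_k$ is not deep is therefore at most $\frac{32}3\cdot4\kappa^2<43\kappa^2$. Return $q_k$ for a uniformly random $k\in\{0,\dots,\lceil86\kappa^2\rceil-1\}$.

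(ii) Let $e_1,\dots,e_n$ be the standard basis. The set $\{q: q\pm se_i/2\in Q\text{ for all }i\}$ contains $B(y^*,s/2)$, and a separation oracle for it costs at most $2n$ calls. Restore $0$ to this set. The convex hull of the resulting points $q\pm se_i/2$ contains $B(q,s/(2\sqrt n))$. □

## 3. Problem formulation and its complexity

We now state the problem and the computational model, and then present the method.

**Problem 3.1.** Let $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ be zero-convex, and let $\|A\|\le1$. Put $C=S^f_{\le,0}$ and $Q=S^g_{\le,0}$. Find $x\in C$ such that $Ax\in Q$.

A bound $\|A\|\le a$ is reduced to this case by passing to $A/a$ and $g(a\,\cdot)$.

A *product* is one application of $A$ or $A^*$. An *evaluation* returns the value of $f$ or $g$ at a point and, if the value is positive, a zero-subgradient there. The selection of zero-subgradients is part of the instance. A method has no other access to $A,f,g$.

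**Assumption 3.2.** Numbers $R>0$ and $r,s\in(0,R]$ are known such that some unknown $x^*$ satisfies

$$\|x^*\|\le R,\qquad B(x^*,r)\subset C,\qquad B(Ax^*,s)\subset Q .$$

We write $\kappa=R/s$.

On $H=H_1\times H_2$, define $M(x,y)=Ax-y$. Put $z^*=(x^*,Ax^*)$ and $\rho=\min\{r,s/2\}$. Then

$$\|M\|^2\le2,\qquad Mz^*=0,\qquad\|z^*\|^2\le2R^2 .$$

Whenever $\|b\|\le s/2$, the set $C\times(Q+b)$ contains $B(z^*,\rho)$, and a call to its separation oracle costs at most two evaluations. Because all these sets contain the same ball, progress made for one shift $b$ can be retained for the next.

**Algorithm 3.3.**

**Initialization:** Put $w_0=(x_0,y_0)=0$, $b_1=0$ and $\tau_1=1$.

**Iterative step** (phase $j=1,2,\dots$)**:** Let $\mathcal R$ and $\mathcal S$ refer to the set $C\times(Q+b_j)$ and the radius $\rho$.

1. Put $z_0=\mathcal R(w_{j-1})$ and $\lambda_0=0$. For $k=0,1,\dots$, compute
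$$F_k=\tfrac14M^*(\lambda_k+Mz_k),\qquad J_k=4+\lfloor32\|\lambda_k\|/s\rfloor,$$
$$(z_{k+1},\bar p_k)=\mathcal S(z_k,F_k,J_k),\qquad\lambda_{k+1}=\lambda_k+M\bar p_k .$$
End this loop at the first $L\ge1$ with $\|\lambda_L\|\le Ls/4$.

2. Choose $k^*\in\{0,\dots,L-1\}$ maximizing $\|\lambda_k\|$, and put $w_j=(z_{k^*}+z_L)/2$.

3. Put
$$(x',y')=\frac1L\sum_{k<L}\bar p_k-(0,b_j),$$
$$(x_j,y_j)=(1-\tau_j)(x_{j-1},y_{j-1})+\tau_j(x',y'),\qquad \xi_j=\tau_j\lambda_L/L .$$

4. If $\xi_j=0$, stop. Otherwise put
$$b_{j+1}=-\frac{s\,\xi_j}{2\|\xi_j\|},\qquad\tau_{j+1}=\frac{\|\xi_j\|}{\|\xi_j\|+s/2}.$$

The next lemma charges both kinds of cost to the decrease of $\|w_j-z^*\|^2$.

**Lemma 3.4.** *Under Assumption 3.2, every phase terminates. Let $\Lambda_j=\|\lambda_{k^*}\|$, and let $\nu_j$ count the corrections in phase $j$. Then*

$$\|w_j-z^*\|^2\le\|w_{j-1}-z^*\|^2-\frac{\Lambda_j^2}{32}-\frac{\nu_j\rho^2}{4}.\tag{3.1}$$

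*The phase uses at most $3+12\Lambda_j/s$ products and $\nu_j+5+192\Lambda_j^2/s^2$ oracle calls.*

*Proof.* Put $E_k=\|z_k-z^*\|^2+\frac18\|\lambda_k\|^2$, and let $n_k$ count the corrections in step $k$. Since $Mz^*=0$,

$$\begin{aligned}\tfrac18\|\lambda_{k+1}\|^2-\tfrac18\|\lambda_k\|^2-\langle F_k,\bar p_k-z^*\rangle&=\tfrac18\|M(\bar p_k-z_k)\|^2-\tfrac18\|Mz_k\|^2\\&\le\tfrac14\|\bar p_k-z_k\|^2-\tfrac18\|Mz_k\|^2 .\end{aligned}$$

The choice of $J_k$ gives

$$\frac{\|F_k\|^2}{J_k}\le\frac{\|\lambda_k\|^2+\|Mz_k\|^2}{4J_k}\le\frac{s\|\lambda_k\|}{128}+\frac{\|Mz_k\|^2}{16}.$$

Combining these estimates with Lemma 2.3, we obtain

$$E_{k+1}\le E_k+\frac{s\|\lambda_k\|}{128}-\frac{n_k\rho^2}{2}.$$

Suppose that the test in Step 1 fails at the indices $1,\dots,d$, where $d\ge0$. Then $\Lambda=\max_{k\le d}\|\lambda_k\|$ satisfies $d\le4\Lambda/s$. Since $\lambda_0=0$, summation yields

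$$E_k\le E_0+\frac{\Lambda^2}{32}-\frac{\rho^2}{2}\sum_{i<k}n_i\qquad(k\le d+1).\tag{3.2}$$

At an index attaining $\Lambda$, this implies $3\Lambda^2/32\le E_0$. Hence $d$ is bounded, and the phase terminates.

Now take $d=L-1$. By (3.2),

$$\|z_{k^*}-z^*\|^2\le E_0-\frac{3\Lambda_j^2}{32},\qquad\|z_L-z^*\|^2\le E_0+\frac{\Lambda_j^2}{32}-\frac{\rho^2}2\sum_{i<L}n_i .$$

Average these inequalities and apply Lemma 2.2 to the initial restoration. This proves (3.1).

Each step uses three products, and $L-1\le4\Lambda_j/s$. The number of calls is

$$\nu_j+1+\sum_{k<L}J_k\le\nu_j+5+4(L-1)+32(L-1)\Lambda_j/s .$$

The stated bounds follow, since also $L-1\le(L-1)^2\le16\Lambda_j^2/s^2$. □

**Proposition 3.5.** *Let $C,Q$ be convex sets with separation oracles that satisfy Assumption 3.2, and let $\|A\|\le1$. Within $\ell\ge1$ phases, Algorithm 3.3 produces $x\in C$ and $y\in Q$ with $\|Ax-y\|\le2^{-\ell-1}s$. It uses at most $3\ell+96\kappa\sqrt\ell$ products and $O(\ell+\kappa^2+R^2/r^2)$ oracle calls.*

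*Proof.* By convexity, $(x_j,y_j)\in C\times Q$ for $j\ge1$. In phase $j$ we have $Ax'-y'=b_j+\lambda_L/L$. For $j\ge2$, Step 4 ensures that $(1-\tau_j)\xi_{j-1}+\tau_jb_j=0$. Induction therefore gives $Ax_j-y_j=\xi_j$. Moreover, $\|\xi_1\|\le s/4$, and

$$\|\xi_j\|\le\tau_js/4\le\|\xi_{j-1}\|/2\qquad(j\ge2).$$

Summing (3.1) gives $\sum_j\Lambda_j^2\le64R^2$ and $\sum_j\nu_j\le8R^2/\rho^2$. In particular, $\sum_{j\le\ell}\Lambda_j\le8R\sqrt\ell$. The cost bounds now follow from Lemma 3.4. □

We can now prove the main upper bound.

**Theorem 3.6.** *Let Assumption 3.2 hold, and let $\dim H_2=n<\infty$. There is a randomized method that almost surely returns an exact solution of Problem 3.1 and uses, in expectation,*

$$O\big(\min\{\kappa^2,\ \kappa\sqrt{\log2n}\}\big)\ \text{products}\qquad\text{and}\qquad O(\kappa^2+R^2/r^2)\ \text{evaluations}.$$

*A deterministic method attains the same bound on products with $O(n\kappa^2+R^2/r^2)$ evaluations.*

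*Proof.* We first recall the classical method, which works in every dimension. Start at $x=0$, restore $x$ to $C$ with radius $r$, and test whether $Ax\in Q$. If the oracle returns $t$, replace $x$ by $x-sA^*t$ and repeat from the restoration. Since $\langle A^*t,x-x^*\rangle\ge s$ and $\|A^*t\|\le1$, each replacement decreases $\|x-x^*\|^2$ by at least $s^2$. So this method finds a solution with at most $2\kappa^2+1$ products and $O(\kappa^2+R^2/r^2)$ evaluations.

If $n\le\kappa$, apply $A^*$ to a basis of $H_2$. This determines $A$, and the classical method then needs no further products.

Assume that $n>\kappa$, and put

$$\ell=\lceil\log_2(4\kappa\sqrt n)\rceil=O(\log2n).$$

If $\ell\ge\kappa^2$, the classical method again satisfies the claim. It remains to treat $\ell<\kappa^2$.

Obtain $q\in B(Ax^*,R)$ from Lemma 2.4(i), and put

$$\theta=\frac1{4\kappa},\qquad Q'=(1-\theta)Q+\theta q .$$

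A separation call for $Q'$ costs one evaluation of $g$. Since $(1-\theta)s-\theta R\ge s/2$, we have $B(Ax^*,s/2)\subset Q'$, whether or not $q$ is deep. Apply Proposition 3.5 to $C$ and $Q'$ with radius $s/2$. With $O(\kappa\sqrt\ell)$ products and $O(\kappa^2+R^2/r^2)$ evaluations, we obtain $x\in C$ and $y\in Q'$ such that

$$\|Ax-y\|\le2^{-\ell-2}s\le\frac{\theta s}{4\sqrt n}.$$

If $q$ is deep, it follows that

$$Ax\in(1-\theta)Q+\theta B\Big(q,\frac s{4\sqrt n}\Big)\subset Q .$$

Test whether $g(Ax)\le0$, and repeat with fresh randomness if the test fails. The expected number of attempts is at most two. With Lemma 2.4(ii), one deterministic attempt suffices. □

**Remark 3.7.** The term $\kappa^2$ in the number of evaluations is unavoidable for $n\ge\kappa^2$. Suppose that a convex set $S\subset\mathbb R^n$ contains $B(x^*,2s)$ with $\|x^*\|\le R$. For large $\kappa$, finding a point of $S$ with probability $2/3$ takes $\Omega(\kappa^2)$ separation calls in the worst case [20, Theorem 2.4]. Take $A=I$ and $f\equiv0$, and let $g$ equal $0$ on $B(x^*,s)$ and $1$ elsewhere. Until a point of $S$ is queried, each separating unit vector $t$ for $S$ supplies the zero-subgradient $t/s$ of $g$.

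## 4. Lower bounds and the role of randomization

In this section, a method with *budget* $(T,N)$ is any adaptive procedure that stops after at most $T$ products and $N$ evaluations, whatever answers it receives. Its queries and its output are unrestricted. Randomized methods are assumed to be measurable. Bounds in expectation can be converted to such budgets by truncation and Markov's inequality.

A *chain* in $\mathbb R^n$ consists of an orthogonal projection $A$ and unit vectors $u_1,\dots,u_{2m}$ such that

$$Au_{2i-1}=Au_{2i}=\frac{u_{2i-1}+u_{2i}}2\quad(i\le m),\qquad|\langle u_i,u_j\rangle|\le\frac1{4m}\quad(i\ne j).$$

Put $\Phi y=(\langle u_j,y\rangle)_{j\le2m}$ and $(D\zeta)_i=\zeta_{2i-1}-\zeta_{2i}$. The spectrum of $\Phi\Phi^*$ lies in $[1/2,3/2]$, and

$$D\Phi A=0,\qquad\|\Phi\|\le2,\qquad\|D\Phi\|\le2.\tag{4.1}$$

For $\delta>0$, the point $x^\delta=A\Phi^*(\Phi\Phi^*)^{-1}\delta\mathbf 1$ satisfies

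$$Ax^\delta=x^\delta,\qquad\Phi x^\delta=\delta\mathbf 1,\qquad\|x^\delta\|\le2\delta\sqrt m.\tag{4.2}$$

Consider the following game. In stage $k=1,\dots,m$, a player is shown $u_1,\dots,u_{2k-1}$ and names some *test points* in $B(0,2R)$. If $k<m$, the player ends the stage by obtaining one product $Ax$. At most $N\ge1$ test points are named in total. We call the play *$\eta$-blind* if every test point $p$ of every stage $k$ satisfies

$$|\langle u_j,p\rangle|\le\eta\qquad\text{for all }j\ge2k .$$

**Lemma 4.1.** (i) *If $n\ge N+4m$, then for every deterministic player there is a chain on which the play is $0$-blind.*

(ii) *Let $0<\eta\le R/\sqrt m$ and $n\ge C_1m(R/\eta)^2\log(2mN)$. There is a distribution of $(A,u_1,\dots,u_{2m})$ such that, for every randomized player, with probability at least $9/10$ these data form a chain and the play is $\eta$-blind.*

*Proof.* (i) We construct an orthonormal family, arranged in pairs. Let $U$ interchange the two vectors of each pair, and put $A=(I+U)/2$. Call a unit vector *fresh* if it is orthogonal to all vectors constructed and all test points named so far.

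At the beginning of stage $k$, choose a fresh $u_{2k-1}$. After the test points of the stage have been named, pair it with a fresh $u_{2k}$. If the player's query $x$ has a nonzero component orthogonal to the family, normalize that component, add it to the family, and pair it with a fresh vector. Now $Ax$ is determined.

Fewer than $4m$ vectors are constructed, so fresh vectors always exist. At the end, extend $U$ by the identity on the orthogonal complement of the family. Then $A$ is an orthogonal projection, and all requirements hold.

(ii) Let $P$ be the projection onto the first $\lfloor n/2\rfloor$ coordinates. Choose independently a Haar distributed orthogonal matrix $O$, uniform unit vectors $a_i\in\operatorname{ran}P$, and uniform unit vectors $b_i\in\ker P$. Put

$$v_{2i-1}=\frac{a_i+b_i}{\sqrt2},\qquad v_{2i}=\frac{a_i-b_i}{\sqrt2},\qquad u_j=Ov_j,\qquad A=OPO^* .$$

The identities in the definition of a chain hold, and $v_{2i-1}\perp v_{2i}$.

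Set $\gamma=\eta/(10R\sqrt m)\le1/(10m)$. A uniform unit vector $a$ in dimension $d$ satisfies $\mathbb P(|\langle a,z\rangle|>\gamma\|z\|)\le2e^{-d\gamma^2/2}$ for fixed $z$; see [1, Lemma 2.2]. Hence, if $z$ is independent of $(a_i,b_i)$, then

$$|\langle v_j,z\rangle|\le\gamma\|z\|\qquad(j=2i-1,\,2i),\tag{4.3}$$

except with probability $4e^{-n\gamma^2/8}$.

Applying (4.3) to the other vectors $v_j$ gives the near-orthogonality required of a chain. If $p$ is a test point of stage $k$, then $O^*p$ is independent of $(a_i,b_i)$ for $i>k$. So (4.3) also gives $|\langle u_j,p\rangle|\le2R\gamma\le\eta$ for $j>2k$.

It remains to treat $j=2k$. Regard each product as a query to $O^*$ followed by a query to $O$. Regard the disclosure of $u_j$ as a query to $O$ at $v_j$. Each query discloses a pair $(z,Oz)$. Let $V'$ be the span of the vectors $z$ disclosed before the query at $v_{2k-1}$, and put $V=V'+\mathbb Rv_{2k-1}$. Then $\dim V\le4m$, and $V'$ is independent of $(a_k,b_k)$.

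Applying (4.3) to an orthonormal basis of $V'$, we get

$$\|P_{V'}v_j\|\le\tau:=2\gamma\sqrt m\le\tfrac12\qquad(j=2k-1,\,2k).$$

The vector $v'=v_{2k-1}-P_{V'}v_{2k-1}$ satisfies $\|v'\|\ge\frac12$ and $|\langle v',v_{2k}\rangle|\le\tau^2$. Therefore $\|P_Vv_{2k}\|\le\tau+2\tau^2\le2\tau$.

Now condition on the player's randomness, on $(a_i,b_i)_{i\le k}$, and on the queries and answers through $v_{2k-1}$. This fixes $V$, $v_{2k}$ and the test points of stage $k$. The restriction of $O$ to $V^\perp$ is then a uniformly distributed isometry onto $(OV)^\perp$. This follows by induction over the queries: a uniform isometry, conditioned on the image or preimage of one vector, is uniform between the orthogonal complements.

Since $\dim V^\perp\ge n/4$, each test point $p$ of stage $k$ satisfies $|\langle OP_{V^\perp}v_{2k},p\rangle|\le2R\gamma$, except with probability $2e^{-n\gamma^2/8}$. Outside the exceptional events,

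$$|\langle u_{2k},p\rangle|\le2R(2\tau+\gamma)\le10R\gamma\sqrt m=\eta .$$

Allowing $N$ test points in each stage, we have excluded $O(m^2N)$ events. Their total probability is at most $1/10$ if $C_1$ is large enough. □

We next construct the hard set. Let $\kappa=R/s$, let $\ell$ be an integer with $1\le\ell\le\kappa^2/144$, and put

$$h=\Big\lfloor\frac{\kappa}{12\sqrt\ell}\Big\rfloor,\qquad m=h\ell,\qquad\delta=4s\sqrt{2h},\qquad\eta=\frac{2^{-\ell}s}{8\sqrt m}.$$

Then $\kappa\sqrt\ell/24\le m\le\kappa\sqrt\ell/12$ and $2\delta\sqrt m\le R$. In $\mathbb R^{2m}$, let $\Pi_k$ be the projection onto the first $2k-1$ coordinates for $k\le m$, and let $\Pi_{m+1}=I$. Define

$$K_0=\operatorname{conv}\bigcup_{k=1}^{m+1}\Pi_kB(\delta\mathbf 1,2s),\qquad K=K_0+[-\eta,\eta]^{2m}.$$

Both sets are compact and convex, and $\Pi_kK_0\subset K_0$ for all $k$.

**Lemma 4.2.** *If $\zeta\in K$ and $|\zeta_{2m}|\le\eta$, then $\|D\zeta\|\ge\frac32\,2^{-\ell}s$.*

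*Proof.* First let $\zeta\in K_0$. Write $\zeta=\sum_k\mu_k\Pi_k(\delta\mathbf 1+2s\omega_k)$, where $\mu$ is a probability vector and $\|\omega_k\|\le1$. Put $W_j=\sum_{k\ge j}\mu_k$.

The vector $D\Pi_k\mathbf 1$ is the $k$th basis vector for $k\le m$, and is zero for $k=m+1$. Terms with $k<j$ do not contribute to $(D\zeta)_i$ for $i\ge j$. Thus, for $j+h\le m+1$,

$$\sqrt h\,\|D\zeta\|\ge\sum_{i=j}^{j+h-1}(D\zeta)_i\ge\delta(W_j-W_{j+h})-2s\sqrt{2h}\,W_j=\delta\Big(\frac{W_j}2-W_{j+h}\Big).$$

It follows that $W_{j+h}\ge W_j/2-\|D\zeta\|/(4s)$. Iterating $\ell$ times from $W_1=1$ gives

$$W_{m+1}\ge2^{-\ell}-\frac{\|D\zeta\|}{2s}.$$

Since $\zeta_{2m}\ge(\delta-2s)W_{m+1}\ge2sW_{m+1}$, we conclude that

$$\|D\zeta\|+\zeta_{2m}\ge2\cdot2^{-\ell}s .$$

Adding a point of the cube decreases the left side by at most $2\eta\sqrt m+\eta$. Under the hypotheses of the lemma, therefore, $\|D\zeta\|\ge2\cdot2^{-\ell}s-4\eta\sqrt m=\frac32\,2^{-\ell}s$. □

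Let $\mathcal D(n,R,s)$ be the class of instances satisfying Assumption 3.2 in which $H_1=H_2=\mathbb R^n$, $f\equiv0$, $A$ is an orthogonal projection, and $g=\operatorname{dist}(\cdot,Q)$ for a closed convex set $Q$. The selected zero-subgradient outside $Q$ is the gradient of $g$. An evaluation at $y$ is thus equivalent to computing $P_Qy$.

**Proposition 4.3.** *Consider a method with budget $(T,N)$, where $T\le m-2$. Suppose that either*

(a) *the method is deterministic and $n\ge N+1+4m$, or*

(b) $n\ge C_2\kappa^48^\ell\log(\kappa(N+1))$.

*Then on some instance in $\mathcal D(n,R,s)$ its output $\hat x$ satisfies $\operatorname{dist}(A\hat x,Q)>2^{-\ell-1}s$ with probability at least $9/10$.*

*Proof.* Given a chain, define

$$Q=\{y\in B(0,2R):\Phi y\in K\},\qquad Q_k=\{y\in B(0,2R):\Pi_k\Phi y\in\Pi_kK\}.$$

By (4.1) and (4.2), Assumption 3.2 holds with $x^*=x^\delta$. The set $Q_k$ contains $Q$ and depends only on $u_1,\dots,u_{2k-1}$.

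Let the player run the method and then append the product $A\hat x$ and an evaluation at $A\hat x$. All evaluations occur in stages $k\le m$. In stage $k$, the player answers an evaluation at $y$ as if $P_Qy$ were $p=P_{Q_k}y$, and names $p$ as a test point. If $Q_k$ is empty, which can happen only when the data are not a chain, the player takes $p=0$.

Lemma 4.1 applies with $N+1$ test points. For case (b), note that $\eta\le R/\sqrt m$, $m\le\kappa^2$, and

$$m(R/\eta)^2=64m^2\kappa^24^\ell\le\kappa^48^\ell .$$

Suppose that the data form a chain and that the play is $\eta$-blind. For a test point $p$ of stage $k$, we have

$$\Phi p\in\Pi_kK_0+[-\eta,\eta]^{2m}\subset K .$$

Thus $p\in Q\subset Q_k$, and consequently $p=P_Qy$. All simulated answers are correct, so the simulation is the true run.

Apply Lemma 4.2 to $\Phi p$ for the last test point $p=P_QA\hat x$. By (4.1),

$$2\|p-A\hat x\|\ge\|D\Phi(p-A\hat x)\|=\|D\Phi p\|\ge\tfrac32\,2^{-\ell}s .$$

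This proves case (a). In case (b), averaging over the data gives a fixed chain on which the conclusion holds with probability at least $9/10$. □

**Theorem 4.4.** *Let $\kappa=R/s\ge C_3$. Suppose that a method with budget $(T,N)$ solves every instance in $\mathcal D(n,R,s)$ exactly, with probability at least $1/2$.*

(i) *If the method is deterministic, $n\ge\kappa^2$ and $N\le n/2$, then $T\ge c\kappa^2$.*

(ii) *If $n\ge\kappa^5$ and $N\le\exp(n^{1/10})$, then $T\ge c\min\{\kappa^2,\kappa\sqrt{\log n}\}$.*

*Proof.* For (i), take $\ell=\lfloor\kappa^2/144\rfloor$. Then $1+4m\le1+\kappa^2/36\le n/2$, so condition (a) of Proposition 4.3 holds.

For (ii), take

$$\ell=\min\big\{\lfloor\kappa^2/144\rfloor,\ \lfloor(\log_2n)/60\rfloor\big\}.$$

If $C_3$ is large, then $\ell\ge1$ and

$$C_2\kappa^48^\ell\log(\kappa(N+1))\le2C_2\,n^{4/5+1/20+1/10}\le n,$$

so condition (b) holds. In both cases, $T\ge m-1\ge\kappa\sqrt\ell/24-1$. □

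**Remark 4.5.** (i) For $n=\kappa^5$, $r=s$ and a budget of $C_4\kappa^2$ evaluations, the optimal number of products is $\Theta(\kappa^2)$ for deterministic methods and $\Theta(\kappa\sqrt{\log\kappa})$ for randomized ones. We do not determine the sharp randomized order for $n<\kappa^5$.

(ii) If both spaces are infinite-dimensional, every finite budget $N$ forces $T=\Omega(\kappa^2)$, even with randomization. To see this, embed the instances for a sufficiently large $n$, extending $A$ by zero and $Q$ as a cylinder. The classical finitely terminating method is therefore optimal in this setting.

## 5. Some related results

In this section, we drop the Slater condition. We assume that $\|A\|\le1$, that $f$ and $g$ are $1$-Lipschitz, and that a solution $x^*$ with $\|x^*\|\le R$ exists. For $0<\varepsilon\le R$, an *$\varepsilon$-solution* is a point $x$ with $f(x)\le\varepsilon$ and $g(Ax)\le\varepsilon$. The lower bounds concern methods with budget $(T,N)$ on $H_1=H_2=\mathbb R^n$, where

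$$R/\varepsilon\ge C_5,\qquad n\ge C_5(R/\varepsilon)^4\log\big((N+1)R/\varepsilon\big).\tag{5.1}$$

### 5.1. Optimality of the subgradient projection algorithm

We first show that the saving obtained by sliding for convex functions is impossible for zero-convex ones.

**Theorem 5.1.** *Under the assumptions of this section, consider zero-convex $f,g$ whose selected zero-subgradients have norm at most one.*

(i) *Algorithm 3.2 of [19], with $x_1=0$, $\alpha_k=\gamma_k=1$ and $\beta_k=1/2$, finds an $\varepsilon$-solution with $O(R^2/\varepsilon^2)$ products and evaluations.*

(ii) *Under (5.1), every method that finds an $\varepsilon$-solution of each such instance with probability at least $1/2$ has $T\ge cR^2/\varepsilon^2$.*

*Proof.* (i) In the notation of [19], we have $y_k=x_k+A^*(z_k-Ax_k)$. With the stated parameters, [19, Lemma 3.5] gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|z_k-Ax_k\|^2-f_+(y_k)^2-\tfrac12g_+(Ax_k)^2 .$$

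Since $f_+(x_k)\le f_+(y_k)+\|z_k-Ax_k\|$, the decrease is at least $\frac12\big(f_+(x_k)^2+g_+(Ax_k)^2\big)$. Thus at most $2R^2/\varepsilon^2$ iterates fail to be $\varepsilon$-solutions.

(ii) Put $m=\lfloor R^2/(100\varepsilon^2)\rfloor$ and $\theta=2^{-N}\varepsilon/40$, and suppose that $T\le m-2$. Take the random data of Lemma 4.1(ii) with $\eta=\varepsilon$ and $N+1$ test points, as (5.1) permits. Independently, choose $\beta$ uniformly in $[4\varepsilon,5\varepsilon]$.

Write $\zeta=\Phi y$ and $\zeta_0=4\varepsilon$. Let $f\equiv0$, and define

$$G(y)=\max_{1\le i\le m}\min\{\zeta_{2i-2}-\varepsilon,\ 4\varepsilon-\zeta_{2i-1},\ 2\varepsilon\},$$

$$\varphi(y)=\max\Big\{|\zeta_1-\beta|,\ \max_{1\le i\le m}(4\varepsilon-\zeta_{2i-1})\Big\},$$

$$g(y)=\max\big\{\|y\|-R,\ G(y),\ \min\{\theta,\varphi(y)\}\big\}.$$

The function $g$ is $1$-Lipschitz. Since $G\le\varphi$ and $\varphi$ is convex, its zero sublevel set is the convex set $Q=B(0,R)\cap S^\varphi_{\le,0}$. If the data form a chain, then (4.2) with $\delta=\beta$ supplies a solution of norm at most $R$.

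At a point with $g(y)>0$, select a vector by the first applicable rule.

1. If $g(y)=\|y\|-R$, select $y/\|y\|$.
2. If $g(y)=G(y)$, select $-u_{2i-1}$ for the least maximizing index $i$.
3. If $|\zeta_1-\beta|\ge\theta$, select $\operatorname{sign}(\zeta_1-\beta)u_1$.
4. Otherwise select a subgradient of $\varphi$ at $y$.

Each selected vector has norm at most one and is a zero-subgradient. Indeed, in the four cases $g(y)$ is at most $\|y\|-R$, $4\varepsilon-\zeta_{2i-1}$, $|\zeta_1-\beta|$ and $\varphi(y)$, respectively. Each of these is a convex function of $y$ that is nonpositive on $Q$, and the selected vector is its subgradient.

As before, let the player run the method and append the product $A\hat x$ and an evaluation there. In stage $k$, let $G_k$ be the maximum of the first $k$ terms of $G$. The player answers an evaluation at $y$ with the value

$$\max\{\|y\|-R,\ G_k(y),\ \theta\}.$$

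The vector is chosen by rules 1 and 2, applied to this value and to $G_k$. If neither applies, the player returns $\operatorname{sign}(\zeta_1-\beta)u_1$, where $\operatorname{sign}0=1$. The point $y$ is named as a test point if $\|y\|\le2R$.

Fix the data and the method's randomness. The simulated run depends on $\beta$ only through the signs, so fewer than $2^{N+1}$ evaluation points are possible. Therefore, except with probability $2^{N+1}\cdot2\theta/\varepsilon=1/10$, every evaluated point satisfies $|\zeta_1-\beta|\ge\theta$. With probability at least $4/5$, this event occurs, the data form a chain, and the play is $\varepsilon$-blind.

In that case all simulated answers are correct. For $\|y\|>2R$, both oracles use rule 1. For $\|y\|\le2R$, the terms of $G$ with $i>k$ are nonpositive, and $\min\{\theta,\varphi(y)\}=\theta$.

Suppose that, on this event, $y=A\hat x$ satisfies $g(y)\le\varepsilon$. Then $\|y\|\le2R$, so $y$ is a test point and $|\zeta_{2m}|\le\varepsilon$. On the other hand, $G(y)\le\varepsilon$ and (4.1) give

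$$\zeta_{2i-2}\ge3\varepsilon\quad\Longrightarrow\quad\zeta_{2i}=\zeta_{2i-1}\ge3\varepsilon .$$

Starting from $\zeta_0=4\varepsilon$, we reach $\zeta_{2m}\ge3\varepsilon$, a contradiction. By averaging, the method fails with probability at least $4/5$ on some fixed admissible instance. □

The hard instance depends on $N$ through the small level $\theta$. Zero-convexity allows $g$ to be almost zero, with an uninformative zero-subgradient, at points far from $Q$.

### 5.2. Split quasiconvex feasibility problem

A function is *quasiconvex* if all its sublevel sets are convex. A unit *quasi-subgradient* of $f$ at $x$ is a unit vector $t$ with $\langle t,z-x\rangle\le0$ whenever $f(z)<f(x)$. Subgradient methods for quasiconvex feasibility were studied in [11], and for the split problem in [18]. Here the number of products has the same order as for convex functions.

**Theorem 5.2.** *Under the assumptions of this section, let $f,g$ be quasiconvex, and let evaluations with positive value return unit quasi-subgradients.*

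(i) *In arbitrary real Hilbert spaces, one phase of Algorithm 3.3, applied to the sublevel sets at level $\varepsilon/2$, finds an $\varepsilon$-solution with at most $3+192R/\varepsilon$ products and $O(R^2/\varepsilon^2)$ evaluations.*

(ii) *Under (5.1), every method that finds an $\varepsilon$-solution of each such instance with probability at least $1/2$ has $T\ge cR/\varepsilon$.*

*Proof.* (i) Quasi-subgradients provide separation oracles for $S^f_{\le,\varepsilon/2}$ and $S^g_{\le,\varepsilon/2}$. By Lipschitz continuity, these sets satisfy Assumption 3.2 with $r=s=\varepsilon/2$. Proposition 3.5 with $\ell=1$ yields, at the stated cost, points $x,y$ with

$$f(x)\le\varepsilon/2,\qquad g(y)\le\varepsilon/2,\qquad\|Ax-y\|\le\varepsilon/8 .$$

Hence $g(Ax)\le\varepsilon$.

(ii) Apply Proposition 4.3(b) with $\ell=1$ and $s=4\varepsilon$. The functions in $\mathcal D(n,R,s)$ are convex and $1$-Lipschitz, and the selected gradients are unit quasi-subgradients. □

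**Remark 5.3.** Lower bounds of order $1/\varepsilon$ are familiar for convex problems with a linear coupling [21], and part (ii) is included for completeness. Theorems 5.1(ii) and 5.2(i) together show that the convex complexity extends to quasiconvex representations but not to zero-convex ones.
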